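# A SHORT PROOF OF THE ORACLE INEQUALITY FOR SPATIAL STAGEWISE AGGREGATION

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the "oracle" result of Belomestny and Spokoiny for spatial stagewise aggregation of local likelihood estimates. We obtain their risk bound with the original constants and for every power of the loss, together with the logarithmic bound on the price of adaptation. The proof rests on a deterministic property of the algorithm. At every step, the aggregated and the "weak" estimate either coincide or both lie in one interval, whose radius is the largest weak error that exceeds its tolerance. The only deviation bound needed is therefore one for a single weak estimate.

**1. Introduction.** This paper revisits *Spatial Stagewise Aggregation* (SSA), introduced by Belomestny and Spokoiny [1]. The procedure runs through "weak" estimates $\widetilde\theta^{(1)},\dots,\widetilde\theta^{(K)}$ of decreasing variability and mixes each into a running aggregate, with a weight determined by a test. The main result of [1] says that the final estimate matches the best weak estimate of small modeling bias, up to a logarithmic factor. It has two parts. Theorem 5.4 there bounds the risk in terms of the critical values of the tests, provided these satisfy a "propagation" condition. Theorem 5.1, which has the longer proof, shows that logarithmic critical values satisfy this condition. We prove both parts.

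Pointwise adaptation by successive tests goes back to Lepski [4]; see also Lepski, Mammen and Spokoiny [5]. Calibration in the parametric situation has been studied for selection rules by Spokoiny and Vial [11], Reiß, Rozenholc and Cuenod [9] and Serdyukova [10]. Chen and Spokoiny [2] aggregate volatility estimates. In [1] and [9], the risk is split according to the step at which a test first rejects. The probability of each such event is then bounded and separated from the loss by the Cauchy–Schwarz inequality. Puchkin and Spokoiny [8] analyze SSA for multiclass classification, with a zero-one kernel and one common critical value. There, propagation means that the aggregated and weak estimates agree with high probability. The moment condition of [1] also requires control of their difference when they disagree.

Our approach can be summarized as follows. Give each weak estimate a tolerance $\rho_j$, and let $M$ be the largest of those errors $|\widetilde\theta^{(j)}-\theta|$ that exceed their tolerance. If the critical values are large enough relative to the tolerances, a short induction shows that the aggregates $\widehat\theta^{(k)}$ satisfy

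$$\max_{k\le K}|\widehat\theta^{(k)}-\widetilde\theta^{(k)}|\le 2M$$

for every sample. The right-hand side does not involve the algorithm, and its moments are bounded by a geometric series. Thus we need no first rejection time, no rejection probabilities and no decoupling of the loss from the tests.

Several ingredients are borrowed. Separating a deterministic bound from a stochastic remainder is familiar for selection rules; see Mathé [6] and Goldenshluger and Lepski [3]. The Appendix of [1] already uses that the aggregate equals the weak estimate until a test rejects, and is a convex combination of weak estimates afterward. The passage from propagation to the risk bound, by telescoping and a change of measure, is also from [1]. We only shorten that step, by using Euclidean distance instead of convexity and approximate triangle inequalities for the Kullback–Leibler divergence. To the best of our knowledge, the inequality above (Lemma 4.1) is new.

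Section 2 describes the model and proves the standard facts that we need. Section 3 recalls the procedure, and Section 4 proves the results. The Appendix, which is not used in the proofs, explains two necessary corrections to the printed statement of Theorem 5.1 in [1].

**2. Local likelihood estimation in exponential families.** Let $X_1,\dots,X_n$ be fixed design points and let $Y_i\sim P_{f(X_i)}$ be independent, where $f$ takes values in $\Theta\subseteq\mathbb R$. We write $\mathbf E_{f(\cdot)}$ for the expectation, and $\mathbf E_\theta$ when $f\equiv\theta$. The assumptions on the family are those of [1], except that $\Theta$ may be unbounded.

(A1) $P_\theta$ has density $p(y,\theta)=p(y)e^{yC(\theta)-B(\theta)}$ with respect to a measure $P$, its mean is $\theta$, and $B$, $C$ are continuously differentiable.

(A2) $\Theta$ is a nondegenerate closed interval, and the Fisher information satisfies $I(\theta')\le\varkappa^2I(\theta'')$ for some $\varkappa\ge1$ and all $\theta',\theta''\in\Theta$.

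Differentiating $\int p(y,\theta)\,dP=1$ and $\int yp(y,\theta)\,dP=\theta$ in the interior of $\Theta$ gives the usual identities $B'(\theta)=\theta C'(\theta)$ and $C'(\theta)=1/\operatorname{Var}_\theta Y=I(\theta)$. Hence the Kullback–Leibler divergence equals

$$\mathscr K(a,a')=a\{C(a)-C(a')\}-B(a)+B(a')=\int_{a'}^{a}(a-t)I(t)\,dt .$$

Multiplying the observations and the parameter by a common positive constant changes no divergence or likelihood ratio, and so affects none of the theorems below. We choose this constant so that $\inf I=2$. Then

$$|a-a'|\le\mathscr K^{1/2}(a,a')\le\varkappa|a-a'|,\qquad a,a'\in\Theta. \tag{2.1}$$

2.1. *Deviations of one weak estimate.* Let $W=(w_i)$ be deterministic weights in $[0,1]$ with $N=\sum_iw_i>0$, and put $\overline Y=N^{-1}\sum_iw_iY_i$. The local likelihood estimate is

$$\widetilde\theta=\arg\max_{\theta\in\Theta}\sum_iw_i\log p(Y_i,\theta).$$

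The derivative of this sum is $NI(\theta)(\overline Y-\theta)$, so $\widetilde\theta$ is the point of $\Theta$ nearest to $\overline Y$. In particular, $\widetilde\theta=\overline Y$ whenever $\overline Y\in\Theta$. The next lemma comes from the standard Chernoff bound; cf. Polzehl and Spokoiny [7].

LEMMA 2.1. *Let $\theta\in\Theta$, $T=N|\widetilde\theta-\theta|^2$ and $\tau_r=2r\Gamma(r)$. For all $r>0$ and $t\ge0$,*

$$\mathbf E_\theta T^r\le\tau_r,\qquad \mathbf E_\theta T^r\mathbf 1(T>t)\le2^r\tau_re^{-t/2}.$$

PROOF. For $a\in\Theta$ with $a>\theta$, put

$$\Lambda=\sum_iw_i\log\frac{p(Y_i,a)}{p(Y_i,\theta)}=N\mathscr K(a,\theta)+N(\overline Y-a)\{C(a)-C(\theta)\}.$$

Since $0\le w_i\le1$, independence and Jensen's inequality give $\mathbf E_\theta e^\Lambda\le1$. If $\widetilde\theta\ge a$, then $\overline Y\ge a$, and so $\Lambda\ge N(a-\theta)^2$ by (2.1). Thus $\mathbf P_\theta(\widetilde\theta\ge a)\le e^{-N(a-\theta)^2}$. This is trivial for $a$ to the right of $\Theta$, and the lower tail is symmetric. Therefore $\mathbf P_\theta(T>s)\le2e^{-s}$, and

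$$\mathbf E_\theta T^r\mathbf 1(T>t)\le2r\int_0^\infty s^{r-1}e^{-\max(s,t)}\,ds .$$

Take $t=0$ for the first bound, and use $\max(s,t)\ge(s+t)/2$ for the second. □

2.2. *"Modeling bias."* Following [1], define for $\theta\in\Theta$

$$\Delta(W,\theta)=\sum_{i:\,w_i>0}\log\mathbf E_\theta\frac{p^2(Y_i,f(X_i))}{p^2(Y_i,\theta)} .$$

By independence, the likelihood ratio $Z=\prod_{i:\,w_i>0}p(Y_i,f(X_i))/p(Y_i,\theta)$ satisfies $\mathbf E_\theta Z^2=e^{\Delta(W,\theta)}$. Suppose that $\Delta(W,\theta)\le\Delta<\infty$ and that $\eta\ge0$ depends only on the $Y_i$ with $w_i>0$. Then the Cauchy–Schwarz inequality gives

$$\mathbf E_{f(\cdot)}\eta=\mathbf E_\theta Z\eta\le(e^{\Delta}\,\mathbf E_\theta\eta^2)^{1/2}. \tag{2.2}$$

**3. Description of the procedure.** Let $W^{(k)}=(w_i^{(k)})$, $k=1,\dots,K$, be weights as above, with sums $N_k$ and estimates $\widetilde\theta^{(k)}$. We assume the following.

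(A3) Each $w_i^{(k)}$ is nondecreasing in $k$, and $u_0\le N_{k-1}/N_k\le u$ for $2\le k\le K$, where $0<u_0\le u<1$.

Fix critical values $\mathfrak z_2,\dots,\mathfrak z_K>0$ and a measurable kernel with $\mathbf 1(t\le b)\le K_{\rm ag}(t)\le\mathbf 1(t\le1)$ for $t\ge0$, where $0<b\le1$. SSA sets $\widehat\theta^{(1)}=\widetilde\theta^{(1)}$ and, for $k=2,\dots,K$,

$$\widehat\theta^{(k)}=\gamma_k\widetilde\theta^{(k)}+(1-\gamma_k)\widehat\theta^{(k-1)},\qquad \gamma_k=K_{\rm ag}\bigl(N_k\mathscr K(\widetilde\theta^{(k)},\widehat\theta^{(k-1)})/\mathfrak z_k\bigr).$$

Its output is $\widehat\theta=\widehat\theta^{(K)}$. Given $r>0$ and $\alpha>0$, the critical values are selected in [1] to satisfy the "propagation" condition

$$\sup_{\theta\in\Theta}\mathbf E_\theta|N_k\mathscr K(\widetilde\theta^{(k)},\widehat\theta^{(k)})|^r\le\alpha\tau_r,\qquad k\le K. \tag{3.1}$$

Besides $0\le\gamma_k\le1$, we use only two properties of the mixing weights. With $d_k=|\widetilde\theta^{(k)}-\widehat\theta^{(k-1)}|$, inequality (2.1) gives

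$$\gamma_k<1\quad\Longrightarrow\quad\varkappa^2N_kd_k^2>b\,\mathfrak z_k, \tag{3.2}$$

$$\gamma_k>0\quad\Longrightarrow\quad N_kd_k^2\le\mathfrak z_k. \tag{3.3}$$

**4. Theoretical properties of the procedure.** Conditions (A1)–(A3) are assumed throughout this section. Property (3.2) yields the bound on the critical values, and (3.3) yields the risk bound.

4.1. *A deterministic bound.* Fix $\theta\in\Theta$ and tolerances $\rho_1\ge\dots\ge\rho_K\ge0$. Define

$$\xi_j=|\widetilde\theta^{(j)}-\theta|,\qquad M=\max_{j\le K}\xi_j\mathbf 1(\xi_j>\rho_j),\qquad J=[\theta-M,\theta+M].$$

LEMMA 4.1. *Suppose that $b\,\mathfrak z_k\ge4\varkappa^2N_k\rho_{k-1}^2$ for $2\le k\le K$. Then, for every sample and every $k$, the estimates $\widehat\theta^{(k)}$ and $\widetilde\theta^{(k)}$ either coincide or both belong to $J$. In particular, $|\widehat\theta^{(k)}-\widetilde\theta^{(k)}|\le2M$.*

PROOF. We use induction on $k$. The estimates coincide if $k=1$ or $\gamma_k=1$, so let $\gamma_k<1$. By (3.2), the points $\widetilde\theta^{(k)}$ and $\widehat\theta^{(k-1)}$ are more than $2\rho_{k-1}$ apart. Let $a$ be the one farther from $\theta$ (either one in a tie). Then $|a-\theta|>\rho_{k-1}\ge\rho_k$.

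If $a$ equals $\widetilde\theta^{(k)}$ or $\widetilde\theta^{(k-1)}$, then $a\in J$ by the definition of $M$. Otherwise $a=\widehat\theta^{(k-1)}\ne\widetilde\theta^{(k-1)}$, and $a\in J$ by the induction hypothesis. Since $J$ is centered at $\theta$, it also contains the nearer point, and hence the convex combination $\widehat\theta^{(k)}$. □

4.2. *Critical values and the parametric situation.* Taking expectations in Lemma 4.1 gives the first part of the result.

THEOREM 4.2. *Let $r>0$ and $0<\alpha\le1$. Suppose that, for $2\le k\le K$,*

$$\mathfrak z_k\ge\frac{8\varkappa^2}{bu_0}\Bigl\{\lambda+2r\log\frac{N_K}{u_0N_k}\Bigr\},\qquad\text{where }\ \lambda=\log\frac{(8\varkappa^2)^r}{\alpha(1-u^r)}. \tag{4.1}$$

*Then (3.1) holds. More strongly, for every $\theta\in\Theta$,*

$$\mathbf E_\theta\max_{k\le K}|N_K\mathscr K(\widetilde\theta^{(k)},\widehat\theta^{(k)})|^r\le\alpha\tau_r. \tag{4.2}$$

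PROOF. Define $\rho_j>0$ by $N_j\rho_j^2=2\lambda+4r\log(N_K/N_j)$. These tolerances decrease in $j$. Since $N_{k-1}\ge u_0N_k$, condition (4.1) implies the hypothesis of Lemma 4.1. By that lemma and (2.1), the left-hand side of (4.2) is at most $(4\varkappa^2N_K)^r\,\mathbf E_\theta M^{2r}$. Bounding the maximum by a sum and applying Lemma 2.1, we get

$$\begin{aligned}(4\varkappa^2N_K)^r\,\mathbf E_\theta M^{2r}&\le(8\varkappa^2)^r\tau_r\sum_{j=1}^K\Bigl(\frac{N_K}{N_j}\Bigr)^re^{-N_j\rho_j^2/2}\\&=\alpha\tau_r(1-u^r)\sum_{j=1}^K\Bigl(\frac{N_j}{N_K}\Bigr)^r\le\alpha\tau_r,\end{aligned}$$

because $N_j/N_K\le u^{K-j}$. □

REMARK 4.1. Equality in (4.1) gives

$$\mathfrak z_k=a_0+a_1\log\alpha^{-1}+a_2r\log(N_K/N_k), \tag{4.3}$$

with explicit constants depending only on $r,u_0,u,\varkappa$ and $b$. This is Theorem 5.1 of [1] in the form reached by its proof; see the Appendix. Since $\log(N_K/N_k)\le(K-k)\log u_0^{-1}$, condition (4.1) also allows the linear choice $\mathfrak z_k=\mathfrak z_K+\iota(K-k)$, with $\mathfrak z_K$ and $\iota$ independent of $K$ and $n$. For $\alpha>1$, the values for $\alpha=1$ suffice.

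4.3. *The "oracle" result.* The next statement is Theorem 5.4 of [1]. It applies to all critical values satisfying (3.1), whether or not they satisfy (4.1). Put

$$c_u=\sum_{j\ge1}u^{j/2}=(u^{-1/2}-1)^{-1},\qquad\overline{\mathfrak z}_k=\max_{l>k}\mathfrak z_l,\qquad\overline{\mathfrak z}_K=0 .$$

In [1] the maximum is taken over $l\ge k$, which can only enlarge the bound.

THEOREM 4.3. *Let (3.1) hold with some $r,\alpha>0$. Let $k^*\le K$ and $\theta\in\Theta$ satisfy $\Delta(W^{(k^*)},\theta)\le\Delta$. Then*

$$\mathbf E_{f(\cdot)}|N_{k^*}\mathscr K(\widetilde\theta^{(k^*)},\widehat\theta)|^{r/2}\le2^{(r-1)_+}\varkappa^r\bigl\{\sqrt{\alpha\tau_re^\Delta}+(c_u^2\overline{\mathfrak z}_{k^*})^{r/2}\bigr\}.$$

PROOF. Write $k=k^*$ and $\zeta=\{N_k\mathscr K(\widetilde\theta^{(k)},\widehat\theta^{(k)})\}^{1/2}$. By (3.3), step $l$ moves the aggregate by $\gamma_ld_l\le(\mathfrak z_l/N_l)^{1/2}$. The triangle inequality, (2.1) and (A3) give

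$$N_k^{1/2}|\widetilde\theta^{(k)}-\widehat\theta|\le\zeta+\sum_{l>k}(\mathfrak z_lN_k/N_l)^{1/2}\le\zeta+c_u\overline{\mathfrak z}_k^{1/2}. \tag{4.4}$$

Since the weights are ordered, $\zeta$ depends only on the $Y_i$ with $w_i^{(k)}>0$. Hence $\mathbf E_{f(\cdot)}\zeta^r\le\sqrt{\alpha\tau_re^\Delta}$ by (2.2) and (3.1). The claim follows from (4.4), the upper bound in (2.1) and $(x+y)^r\le2^{(r-1)_+}(x^r+y^r)$. □

The bound on the estimation risk itself, Corollary 5.5 of [1], follows in the same way.

COROLLARY 4.4. *Under the conditions of Theorem 4.3 with $r=1$ and $\alpha\le1$,*

$$N_{k^*}^{1/2}\,\mathbf E_{f(\cdot)}\mathscr K^{1/2}(\widehat\theta,\theta)\le\varkappa\Bigl(2\sqrt{\tau_1e^\Delta}+\sqrt{c_u^2\overline{\mathfrak z}_{k^*}}\Bigr).$$

PROOF. With $k=k^*$, inequalities (2.1) and (4.4) yield

$$N_k^{1/2}\mathscr K^{1/2}(\widehat\theta,\theta)\le\varkappa\bigl(N_k^{1/2}\xi_k+\zeta+c_u\overline{\mathfrak z}_k^{1/2}\bigr).$$

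The first two summands have second moment at most $\tau_1$ under $\mathbf P_\theta$, by Lemma 2.1 and (3.1). Apply (2.2) to each. □

REMARK 4.2. For the choice (4.3), Theorem 4.2 supplies condition (3.1), and

$$\overline{\mathfrak z}_{k^*}\le a_0+a_1\log\alpha^{-1}+a_2r\log(n/N_{k^*})$$

because $N_K\le n$. Thus, whenever $W^{(k^*)}$ has bounded modeling bias, $\widehat\theta$ attains the accuracy $N_{k^*}^{-1/2}$ of $\widetilde\theta^{(k^*)}$ up to a factor of order $\{1+\log(n/N_{k^*})\}^{1/2}$.

## APPENDIX: ON THE FORM OF THE CRITICAL VALUES

The printed statement of Theorem 5.1 in [1] has $\log N_k$, whereas its proof ends with $\log(N_K/N_k)$. The statement also lists only $r,u_0,u$ as the arguments of the constants, whereas the proof involves $\varkappa$ and $b$. We show that the statement must be amended in both respects, so that (4.3) loses nothing. Consider the Bernoulli family with $\Theta=[\varepsilon,1-\varepsilon]$. Let $W^{(k)}$ give weight one to the first $N_k=2^{k-1}$ observations and zero to the others.

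*The term $\log N_k$.* Take $\varepsilon=1/4$, $\theta=3/4$ and any positive sequence $\mathfrak z_k=o(N_k)$ that does not depend on $K$. Put $c=\mathscr K(1/2,1/4)$, and fix $j\ge2$ such that $\mathfrak z_k<cN_k$ for all $k\ge j$. Consider the event that the first $N_{j-1}$ observations are zeros, the next $N_{j-1}$ are ones, and $\sum_{N_j<i\le m}(2Y_i-1)\ge0$ for all $m>N_j$. Its probability is bounded below uniformly in $K$, because the random walk has positive drift.

On this event, $\widehat\theta^{(j-1)}=1/4$ and $\widetilde\theta^{(k)}\ge1/2$ for all $k\ge j$. By induction, $\gamma_k=0$ for these $k$. Hence $N_K\mathscr K(\widetilde\theta^{(K)},\widehat\theta)\ge cN_K$, and (3.1) fails for large $K$. A related lower bound for a Gaussian selection rule is Theorem 3.2 of Spokoiny and Vial [11].

*Dependence on $\varkappa$ and $b$.* Take $K=2$ and $\theta=1/2$. With probability $1/4$ we observe $(Y_1,Y_2)=(0,1)$, and the test statistic is then $2\mathscr K(1/2,\varepsilon)$. If $\gamma_2=0$ on this event, the left-hand side of (3.1) is at least $\{2\mathscr K(1/2,\varepsilon)\}^r/4$, which exceeds $\alpha\tau_r$ for small $\varepsilon$. For fixed $\mathfrak z_2$, we do have $\gamma_2=0$ once $\varepsilon$ is small enough. The same holds for fixed $\varepsilon$ and $\mathfrak z_2$ if $K_{\rm ag}(t)=\mathbf 1(t\le b)$ with $b$ small enough.
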